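# On the Best *A Priori* Weights for Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report asks which fixed weights make Weighted Matching Pursuit converge fastest on $m$-sparse signals, when the support is known and nothing is assumed about coherence. The error after $n$ iterations is then of order $n^{-1/2}$ times the $\ell_1$ norm of the coefficients, and the question is how the constant depends on $m$. For the apparently ideal prior, which gives weight one to every correct atom, the constant is $\exp(m^{1+o(1)})$. We construct graded weights, independent of the coefficients, that lower it to $\exp(O(\sqrt m\log m))$. For weak selection with parameter $\alpha<1/2$ we prove that no weights do essentially better: the optimal constant is $\exp(m^{1/2+o(1)})$. The upper bound extends to overcomplete dictionaries, with the rank in place of $m$ and no information about the signal.

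**Index Terms**

Matching Pursuit, Weak Greedy Algorithms, *A Priori* Weights, Rate of Convergence, Dvoretzky's Theorem.

## I. Introduction

Consider a signal

$$f=\sum_{i\in\Gamma}b_ig_i=D\mathbf b,$$

where the columns $g_i$ of $D$ are $m$ linearly independent unit vectors taken from a dictionary. Divorra Escoda, Granai and Vandergheynst [1] proposed to guide Matching Pursuit (MP) [2] by *a priori* weights $w_i\in(0,1]$, collected in a diagonal matrix $W$. Starting from $r_0=f$, Weighted-MP with weakness $\alpha\in(0,1]$ performs

$$w_{i_n}|\langle r_n,g_{i_n}\rangle|\ge\alpha\max_i w_i|\langle r_n,g_i\rangle|,\qquad r_{n+1}=r_n-\langle r_n,g_{i_n}\rangle g_{i_n}.\tag{1}$$

We call any sequence obeying (1) a *run*. A run stops if the residual vanishes.

In [1] a prior is regarded as reliable when its weights on $\Gamma$ are close to one, and its effect is interpreted as the removal of unwanted atoms. This suggests that the weights have nothing left to do once all wrong atoms are gone. We ask whether that is so: *given the support, what is the best prior on it?*

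The answer has three parts.

- Equal weights on the support can cost a factor exponential in $m$, even for $\alpha=1$ (Theorem 3).
- Weights with about $\sqrt m$ geometrically spaced levels reduce this factor to $\exp(O(\sqrt m\log m))$, for every fixed $\alpha$ (Theorem 2).
- For $\alpha<1/2$, the power $\sqrt m$ is optimal among all weights (Theorem 4).

The third result does not cover $\alpha\ge1/2$. In that range we prove that grading beats equal weights, but not that our grading is optimal.

## II. Known Rates of Convergence

We first recall why the atoms outside $\Gamma$ may be ignored.

***Theorem 1:*** *(Divorra Escoda, Granai and Vandergheynst [1], extending Tropp [3])* If $\sup_{i\notin\Gamma}\|(DW_\Gamma)^+g_i\,w_i\|_1<\alpha$, then for every $f$ in the span of $D$, Weighted-MP selects only atoms of $\Gamma$.

Whatever the weights on $\Gamma$, this condition holds once the other weights are small enough. The runs are then those of the dictionary $D$ alone, and from now on $W$ means $W_\Gamma$.

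On a fixed $D$ the error decays exponentially [2]. The explicit rates of [1], [4] require low coherence. The sublinear bound of Locatello *et al.* [5] involves the atomic radius of a level set, which is unbounded as the atoms approach linear dependence.

Without assumptions on the atoms, DeVore and Temlyakov [6] proved $\|r_n\|\le\|\mathbf b\|_1n^{-1/6}$ for plain MP. Sil'nichenko [7] raised the exponent to $0.182\ldots$, and Klusowski and Siegel [8] showed that this value is sharp over arbitrary dictionaries.

We study bounds that depend on $m$ but not on the geometry of the atoms. Two atoms already rule out any rate faster than $n^{-1/2}$ (Sec. VI-A).

***Definition 1:*** The *rate constant* of $(D,W)$ is

$$C_\alpha(D,W)=\sup\frac{\sqrt n\,\|r_n\|}{\|\mathbf b\|_1},$$

where the supremum is over all $\mathbf b\ne0$, all runs and all $n\ge1$. With $D$ ranging over all systems of $m$ independent unit vectors, let

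$$C^{\rm flat}_\alpha(m)=\sup_DC_\alpha(D,I),\qquad C^{\rm opt}_\alpha(m)=\sup_D\inf_WC_\alpha(D,W).$$

Thus $W$ may depend on the atoms, but must serve every signal on the support and every iteration, as in the convergence theorem of [1]. We know of no earlier study of $C^{\rm opt}_\alpha$. The classical tools we borrow are credited where they appear.

## III. Graded Weights: Upper Bounds

Put $q=\lceil\sqrt m\rceil$ and $\Gamma_q=\Gamma$. For $k=q-1,\dots,1$, let $\Gamma_k$ be a subset of $\Gamma_{k+1}$ of size $\min(kq,m)$ whose atoms span a parallelepiped of maximal volume. Put $\Gamma_0=\emptyset$.

***Definition 2:*** The *graded prior* is $w_i=M^{1-k}$ for $i\in\Gamma_k\setminus\Gamma_{k-1}$, where $M=8m/\alpha$.

***Theorem 2:*** For every $D$ and every $\alpha\in(0,1]$,

$$C_\alpha(D,I)\le\frac1\alpha\Big(\frac{9\sqrt m}{\alpha}\Big)^m,$$

and the graded prior satisfies

$$C_\alpha(D,W)\le\Big(\frac{9m}{\alpha}\Big)^{2\lceil\sqrt m\rceil+1}.\tag{2}$$

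The coefficients of the residual can grow while its norm decreases, and each singular value can contribute one factor to this growth. A jump in the weights holds back the next group of atoms until the accumulated growth has been undone. Groups of size $\sqrt m$ balance the growth inside a group against the cost of the jumps.

Write $H=DW$, $h_i=w_ig_i$, $r_n=Hx_n$ and $a_n=\|H^Tr_n\|_\infty$. The following lemma tracks the cumulated coefficients, as in [6].

***Lemma 1:*** Let $H$ have $p$ columns and singular values $s_1\ge\dots\ge s_p>0$. Suppose that $\|x_0\|_1\le B_0$ and $\|r_0\|\le2s_kB_0$. Then every run satisfies

$$B_n:=B_0+\sum_{t<n}\|x_{t+1}-x_t\|_1\le(9\sqrt p/\alpha)^{p-k+1}B_0 .$$

*Proof:* A step with $c=\langle r_n,g_i\rangle$ lowers $\|r_n\|^2$ by $c^2$, and $w_i|c|\ge\alpha a_n$. Hence

$$B_{n+1}-B_n=\frac{|c|}{w_i}\le\frac{c^2}{\alpha a_n}\le\frac{2\|r_n\|(\|r_n\|-\|r_{n+1}\|)}{\alpha a_n}.\tag{3}$$

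The ratio $\|r_n\|/B_n$ is nonincreasing. For $k\le j\le p$, consider the time interval on which it lies in $(2s_{j+1},2s_j]$, where $s_{p+1}=0$.

On this interval, the component of $r_n$ along the last $p-j$ left singular vectors has norm at most $s_{j+1}B_n\le\|r_n\|/2$. So $a_n\ge s_j\|r_n\|/(2\sqrt p)$. If the interval starts at time $t$, then (3) telescopes, and $B$ increases by at most

$$\frac{4\sqrt p\,\|r_t\|}{\alpha s_j}\le\frac{8\sqrt p}{\alpha}B_t .$$

There are at most $p-k+1$ intervals. ■

*Proof of Theorem 2:* Suppose that $\|x_n\|_1\le B$ throughout a run. Then $\|r_n\|^2\le a_nB$, and every step has $|c|\ge\alpha a_n$. This gives $\|r_{n+1}\|^{-2}\ge\|r_n\|^{-2}+\alpha^2/B^2$, so

$$\|r_n\|\le\frac{B}{\alpha\sqrt n}.\tag{4}$$

Lemma 1 with $k=1$ now proves the bound for $W=I$.

For the graded prior, let $\delta_k$ be the least distance from an atom of $\Gamma_k$ to the span of the other atoms of $\Gamma_k$. Put $\rho_k=M^{1-k}\delta_k/m$. Then $\rho_{k+1}\le\rho_k/M$, and

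$$\|Hy\|\ge\rho_k\|y\|_1\quad\text{for $y$ supported on }\Gamma_k.\tag{5}$$

We claim that every $i\notin\Gamma_k$ has a decomposition

$$h_i=H\beta+u,\qquad \operatorname{supp}\beta\subset\Gamma_k,\quad\|\beta\|_1\le\alpha/4,\quad\|u\|\le\alpha\rho_k/4.\tag{6}$$

For $i\in\Gamma_{k+1}\setminus\Gamma_k$ we use the exchange argument of rank-revealing factorizations [9]. Write $g_i=\sum_{l\in\Gamma_k}\lambda_lg_l+u'$, with $u'$ orthogonal to the atoms of $\Gamma_k$. Exchanging $g_l$ for $g_i$ multiplies the squared volume by $\lambda_l^2+\|u'\|^2/d_l^2$, where $d_l$ is the distance from $g_l$ to the span of the rest of $\Gamma_k$. Maximality gives $|\lambda_l|\le1$ and $\|u'\|\le\delta_k$. This proves (6) with $8$ in place of $4$.

For $i\notin\Gamma_{k+1}$, use downward induction on $k$ and substitute these decompositions into the one at level $k+1$. The coefficient norm does not increase. The remainder is at most $\alpha\rho_{k+1}/4+\alpha^2\rho_k/32\le\alpha\rho_k/4$, which proves the claim.

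Let $X=\|x_0\|_1\le M^{q-1}\|\mathbf b\|_1$. By (6),

$$f=Hx^{(k)}+u^{(k)},\qquad\operatorname{supp}x^{(k)}\subset\Gamma_k,\quad\|x^{(k)}\|_1\le X,\quad\|u^{(k)}\|\le\rho_kX/4 .$$

Let $\tau_k$ be the first time an atom outside $\Gamma_k$ is selected, so that $\tau_0=0$ and $\tau_q=\infty$. Suppose that $k\ge1$ and $\tau_k<\infty$. At that time $r=f-Hy$ with $y$ supported on $\Gamma_k$. By (1) and (6), $\alpha a\le\alpha a/4+\alpha\rho_k\|r\|/4$, that is, $a\le\rho_k\|r\|/3$. Applying (5) to $r-u^{(k)}=H(x^{(k)}-y)$ gives

$$\|r\|^2\le\frac{a}{\rho_k}\|r-u^{(k)}\|+\|r\|\|u^{(k)}\|\le\frac{\|r\|^2}{3}+\frac43\|r\|\|u^{(k)}\| .$$

Hence $\|r\|\le2\|u^{(k)}\|$. Using (5) again,

$$\|r_{\tau_k}\|\le\rho_kX/2,\qquad\|y\|_1\le2X.\tag{7}$$

These bounds do not depend on any growth before $\tau_k$.

Between $\tau_k$ and $\tau_{k+1}$, the projections of the residuals onto the span of $\Gamma_{k+1}$ form a run for $\Gamma_{k+1}$. By (5) and (7), its initial coefficients have $\ell_1$ norm at most $X+2X+X/4\le4X$. By (5), the $|\Gamma_k|$-th singular value of the corresponding submatrix of $H$ is at least $\rho_k$. So Lemma 1 applies with $B_0=4X$ and exponent at most $q+1$. For $k=0$ the same holds with $y=0$ and the first singular value.

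Therefore $\|x_n\|_1\le4(9\sqrt m/\alpha)^{q+1}X$ for all $n$, and (4) gives (2). ■

***Corollary 1:*** Every finite dictionary of rank $m$ has weights, independent of the signal, such that for every representation $f=\sum_ib_ig_i$ and every run,

$$\|r_n\|\le m\,(9m/\alpha)^{2\lceil\sqrt m\rceil+1}\,\|\mathbf b\|_1\,n^{-1/2}.$$

*Proof:* Let $\Gamma$ be a basis of maximal volume. Every atom has coordinates in $[-1,1]$ in this basis. Use the graded prior on $\Gamma$, and choose the other weights as in Theorem 1. ■

## IV. Equal Weights: A Lower Bound

### A. Nearly Parallel Atoms

Both lower bounds use atoms on which the algorithm solves a sequence of $\ell_1$ minimization problems. The link between small greedy steps and minimal $\ell_1$ path length is familiar from forward stagewise regression [10].

Let $N=m-1$. Let $\Phi$ be an invertible $m\times m$ matrix with rows $\varphi_0=(1,\dots,1),\varphi_1,\dots,\varphi_N$, viewed as linear forms. Put

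$$V_j=\bigcap_{l<j}\ker\varphi_l,\qquad\sigma_0=1,\qquad\sigma_j=\varepsilon^{N+j}\quad(j\ge1).$$

Normalizing the columns of $\operatorname{diag}(\sigma)\Phi$ gives

$$D_\varepsilon=\operatorname{diag}(\sigma)\Phi_\varepsilon,\qquad\Phi_\varepsilon\to\Phi\quad(\varepsilon\to0).$$

All atoms lie within $O(\sigma_1)$ of $(1,0,\dots,0)$. Here and in Sec. V, asymptotic notation refers to $\varepsilon\to0$ with $\Phi$ fixed, uniformly in time.

Write residuals as $r=D_\varepsilon e$, with coordinates $r[0],\dots,r[N]$. All our residuals will be orthogonal to some atom. Hence $r[0]=o(\|r\|)$, and each step changes $r$ by $o(\|r\|)$.

Given $\mathbf b\in V_j$ with $j\ge1$ and an atom $g$, to *start at* $\mathbf b$ means to take as signal the projection of $D_\varepsilon\Phi_\varepsilon^{-1}\Phi\mathbf b$ onto $g^\perp$. This signal has norm $O(\sigma_j)$, and its coefficients tend to $\mathbf b$.

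Let $p$ be a seminorm on $\mathbb R^m$ that is a norm on $V_1$, and put

$$p^*(r)=\sup\{\langle r,D_\varepsilon d\rangle:\ p(d)\le1,\ (\Phi_\varepsilon d)_0=0\}.$$

A *move* consists of one or two steps, taking $(e,r)$ to $(e-\Delta,r')$. We call it *$p$-efficient* if

$$\|r\|^2-\|r'\|^2\ge(2-o(1))\,p(\Delta)\,p^*(r).\tag{8}$$

***Lemma 2:*** Let $j\ge1$. Suppose that at some time of a run $\|r\|=o(\sigma_{j-1})$ and $e\to\bar e\in V_j$. Put $y=\varphi_j(\bar e)$. Continue by $p$-efficient moves until $\|r\|\le\sqrt\varepsilon\,\sigma_j$. Then:

(a) The sum of the displacements $\Delta$ is bounded, and each of its limit points minimizes $p$ on $\{d\in V_j:\varphi_j(d)=y\}$.

(b) For small $\varepsilon$, some iteration $n$ satisfies $\sqrt n\,\|r_n\|\ge|y|/(18\|\varphi_j\|_\infty)$.

We call this part of the run *stage $j$*, and $y$ its *load*. The stage ends because every run on a basis converges. Along a subsequence, its end satisfies the hypothesis for stage $j+1$.

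*Proof:* Let $d^*$ minimize $p$ on $\{d\in V_j:\varphi_j(d)=1\}$, put $\mu=p(d^*)$, and fix a small $\delta>0$.

Consider the moves that begin while the cumulated length $\sum p(\Delta)$ is at most $\mu|y|+1$. At these times $e$ is bounded, because $p+|\varphi_0|$ is a norm and $r[0]\to0$. So the coordinates of $r$ beyond $j$ are $O(\varepsilon\sigma_j)=o(\|r\|)$. Call a move *fast* if $(r[1],\dots,r[j-1])$ has norm at least $\delta\|r\|$, and *slow* otherwise.

For a fast move, testing $p^*$ on columns $1,\dots,j-1$ of $\Phi_\varepsilon^{-1}$ gives $p^*(r)\ge c\delta\sigma_{j-1}\|r\|$, with $c>0$ independent of $\varepsilon$. By (8),

$$p(\Delta)=O\Big(\frac{\|r\|-\|r'\|}{\delta\sigma_{j-1}}\Big).$$

The fast moves therefore have total length $o(1)$.

For a slow move, $|r[j]|\ge(1-\delta-o(1))\|r\|$. Testing on $\pm\Phi_\varepsilon^{-1}\Phi d^*$ gives $p^*(r)\ge(1-\delta-o(1))\sigma_j\|r\|/\mu$. Hence

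$$p(\Delta)\le(1+2\delta)\,\mu\,\frac{\|r\|-\|r'\|}{\sigma_j}.$$

At the first slow move $e=\bar e+o(1)$, so $\|r\|\le(1+2\delta)(|y|+o(1))\sigma_j$. The total length is thus at most $(1+2\delta)^2\mu|y|+o(1)$, and the cap $\mu|y|+1$ is never exceeded.

At the end of the stage, $\varphi_l(e)\to0$ for all $l\le j$. Every limit displacement is therefore feasible. Letting $\delta\to0$ proves (a).

For (b), assume $y\ne0$. Let $s$ be the time of the first slow move. Let $n$ be the first time with $\|r_n\|\le\sigma_j|y|/2$. Then $s<n$, $\|r_s\|\le2\sigma_j|y|$ and $\|r_n\|\ge\sigma_j|y|/3$. Between these times $\varphi_j(e)$ changes by at least $|y|/3$. The squared step sizes sum to at most $\|r_s\|^2$, so the Cauchy–Schwarz inequality gives

$$\frac{|y|}{3\|\varphi_j\|_\infty}\le\|e_n-e_s\|_1\le\sqrt n\,\|r_s\|\le6\sqrt n\,\|r_n\|.\qquad■$$

### B. Exponential Growth for Plain MP

***Theorem 3:*** For $m\ge4$ and every $\alpha\in(0,1]$,

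$$C^{\rm flat}_\alpha(m)\ge\tfrac1{162}\,(3/2)^{\lfloor m/2\rfloor}.$$

The construction imitates Wilkinson's example of growth in Gaussian elimination [11].

*Proof:* Exact greedy selection is allowed for every $\alpha$, and an extra orthogonal atom changes nothing. So take $\alpha=1$ and $m=2k$.

We first check that every step after the first is efficient for $p=\|\cdot\|_1$. Let $R$ be the difference between the largest and the smallest of the correlations $c_l=\langle r,g_l\rangle$. The selected $c_i$ is one of these two extremes, and $|c_i|\le R$ because some $c_l$ vanishes. After the step the correlations are $c_l-c_i+o(R)$.

The next step therefore has size $(1+o(1))R$. All new correlations lie within $(\frac12+o(1))R$ of a single number $\pm R/2$. The condition $(\Phi_\varepsilon d)_0=0$ implies $\sum_ld_l=o(\|d\|_1)$, so the new residual has $p^*\le(\frac12+o(1))R$. This proves (8).

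Now choose the rows of $\Phi$ after $\varphi_0$ to be, in this order,

$$d_i+d_{k+i}\ \ (1\le i<k),\qquad d_i-\tfrac12\sum_{l<i}d_l\ \ (2\le i\le k),\qquad d_k .$$

Then $V_k=\{(x,-x):x\in\mathbb R^k\}$. Start at $x=(1,0,\dots,0)$, for which $\|\mathbf b\|_1=2$.

At the stage of the row $d_i-\frac12\sum_{l<i}d_l$, the unique $\ell_1$ minimizer changes only $x_i$. By Lemma 2(a) we obtain successively $x_i=\frac12(3/2)^{i-2}$. The final vector spans the kernel of the first $m-1$ rows and has $x_k\ne0$, so $\Phi$ is invertible. The last stage has load $\frac12(3/2)^{k-2}$, and Lemma 2(b) gives the result. ■

## V. The Limit of *A Priori* Weighting

***Theorem 4:*** Let $0<\alpha<1/2$. For all sufficiently large $m$,

$$C^{\rm opt}_\alpha(m)\ge\exp\big(\sqrt m/\log^{12}m\big).$$

With Theorem 2, this gives $C^{\rm opt}_\alpha(m)=\exp(m^{1/2+o(1)})$.

The proof is a dichotomy. If the weights have a large spread, some atom can only advance by very small steps. Otherwise, many consecutive stages have an almost Euclidean geometry. In these stages a weak selection can tilt each displacement so that the later loads grow.

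To handle all weights at once we need a uniform version of Milman's form of Dvoretzky's theorem (see [12]). Let $\varphi_1,\dots,\varphi_N$ be independent standard Gaussian vectors in the $N$-dimensional space $V_1$. For a set $K\subset V_1$ write $h_K(\xi)=\sup_{d\in K}\langle\xi,d\rangle$.

***Definition 3:*** Fix $k\ge1$ and $\eta>0$. An index $j\le N-k$ is *round* for $K$ if there is $\omega>0$ such that

$$\Big|h_{K\cap V_j}\Big(\sum_{i=0}^ku_i\varphi_{j+i}\Big)-\omega\Big|\le\eta\omega\quad\text{for every unit vector }u\in\mathbb R^{k+1}.$$

***Lemma 3:*** Fix $k$ and $\eta$. Let $\mathcal K$ be a family of at most $N^N$ symmetric convex bodies in $V_1$, each lying between the Euclidean balls of radii $e^{-2\sqrt N}$ and $e^{2\sqrt N}$. With probability tending to one as $N\to\infty$, every $K\in\mathcal K$ has at least $\sqrt N/\log^{11}N$ consecutive round indices.

The proof is in the Appendix.

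*Proof of Theorem 4:*

*1) Choice of the atoms.* Fix $\beta\in(\alpha/(1-\alpha),1)$. Choose $t\in(0,1/4)$, and then $\gamma\in(0,1)$ and $k$, such that

$$\frac{(1+t)(1+2t)}{1-2t}\le\frac1\beta,\qquad G:=\Big(\sum_{i=1}^k\gamma^{2i}\Big)^{1/2}\ge\frac2t.\tag{9}$$

Let $\eta$ be sufficiently small in terms of $t$.

For an index $\pi$ and positive costs $v=(v_i)_{i\ne\pi}$, put $p_v(d)=\sum_{i\ne\pi}v_i|d_i|$. Let $\mathcal K$ consist of the bodies $\{d\in V_1:p_v(d)\le1\}$, where $\pi$ is arbitrary and each $v_i$ is a power of $1+t$ in $[1,e^{\sqrt N}]$. For large $N$ this family satisfies the hypotheses of Lemma 3.

Fix $\Phi$ satisfying the conclusion of that lemma together with the following properties:

- $\|\varphi_j\|_\infty\le m$ for all $j$.
- Each $\varphi_j$ is at distance at least $m^{-2}$ from the span of its predecessors.
- The vector $z=\Phi^{-1}(0,\dots,0,1)^T$ has $|z_i|\ge m^{-4}\|z\|_1$ for all $i$.

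Each property has probability tending to one. For the last, note that $z$ spans a uniformly random line in $V_1$.

Let $W_\varepsilon$ be arbitrary weights for $D_\varepsilon$. It suffices to bound $C_\alpha(D_\varepsilon,W_\varepsilon)$ from below along a subsequence. We may assume that the ordering of the weights is constant. Let $\pi$ be an index of largest weight. Among the remaining atoms, let $g_+$ and $g_-$ have the largest and smallest weights $w_+$ and $w_-$.

*2) Available moves.* Suppose that the products $v_iw_i$, $i\ne\pi$, are within a factor $1/\beta$ of one another. Given $r\perp g_\pi$, the *$v$-move* first selects an index $i\ne\pi$ maximizing $|\langle r,g_i\rangle|/v_i$, and then selects $\pi$. Put $c=\langle r,g_i\rangle$.

The first selection obeys (1) with $\beta>\alpha$ in place of $\alpha$. After it, all weighted correlations are at most $w_i|c|/\beta+w_\pi|c|\le(1+1/\beta)w_\pi|c|$, and that of $g_\pi$ is $(1-o(1))w_\pi|c|$. Since $\beta/(1+\beta)>\alpha$, the second selection obeys (1) as well.

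Let $u_i$ be the projection of $g_i$ onto $g_\pi^\perp$, and let $\theta=\max_i\|u_i\|=O(\sigma_1)$. The move gives

$$r'=r-cu_i,\qquad\|r\|^2-\|r'\|^2=(2-\|u_i\|^2)c^2.\tag{10}$$

Also $p_v(\Delta)=v_i|c|$ and $p_v^*(r)\le|c|/v_i$. So $v$-moves are $p_v$-efficient.

*3) Large spread.* Suppose that $w_+/w_->e^{\sqrt N}$ along a subsequence. Let $f$ be the component of $(0,\dots,0,\sigma_N)^T$ orthogonal to all atoms except $g_-$. Its coefficient on $g_-$ is $b_-=z_-+o(1)$.

Every residual of norm at most $\sigma_N$ has coefficient vector $(r[N]/\sigma_N)z+o(1)$. It follows that $\mathbf b\to z$ and $\|f\|/\sigma_N\to1$.

Use $v$-moves with $v_i=1/w_i$, and number them by $l$. Then $w_{i_l}|c_l|=a_l$, the largest weighted correlation. Given a move $l'$, let $s\le l'$ minimize $a_s$. For $s\le l<l'$ we have $|\langle r_s,u_{i_l}\rangle|\le a_s/w_{i_l}\le|c_l|$. By (10),

$$\|r_s-r_{l'}\|^2=2\langle r_s,r_s-r_{l'}\rangle-\big(\|r_s\|^2-\|r_{l'}\|^2\big)\le\theta^2\sum_{s\le l<l'}c_l^2\le\theta^2\|f\|^2 .$$

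Moreover $a_s\le a_0=w_-\|f\|^2/|b_-|$ and $\theta^2=o(\sigma_N)$. Every step on $g_+$ therefore has size at most

$$\frac{a_0}{w_+}+\theta^2\|f\|\le\Big(\frac{e^{-\sqrt N}}{|z_-|}+o(1)\Big)\|f\|^2 .$$

Let $n$ be the first iteration with $\|r_n\|\le\|f\|/2$. Then $\|r_n\|\ge\|f\|/3$, and the coefficient of $g_+$ has changed by at least $|z_+|/3$. Hence $n\|r_n\|^2\ge|z_+z_-|e^{\sqrt N}/36$, and

$$C_\alpha(D_\varepsilon,W_\varepsilon)\ge\frac{e^{\sqrt N/2}}{7m^4},$$

which is more than required.

*4) Small spread: tilting one stage.* Otherwise, round each $w_+/w_i$, $i\ne\pi$, down to a power $v_i$ of $1+t$. Along a subsequence $v$ is constant and defines a body $K\in\mathcal K$. Let $j$ be round for $K$. Let $\psi$ be a combination of $\varphi_{j+1},\dots,\varphi_{j+k}$ whose coefficients form a unit vector.

We claim that there are costs $v'$, admissible in part 2, such that every minimizer $d$ of $p_{v'}$ on $\{d\in V_j:\varphi_j(d)=1\}$ satisfies

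$$\psi(d)\ge t/2,\qquad|\varphi_{j+i}(d)|\le1\quad(1\le i\le k).\tag{11}$$

Put $\xi=\varphi_j+t\psi$, $h=h_{K\cap V_j}(\xi)$ and $h'=h_{K\cap V_j}(t\psi)$. Roundness gives $h'\le2th$. By the Hahn–Banach theorem, $\xi$ and $t\psi$ agree on $V_j$ with forms $\sum_{i\ne\pi}\lambda_id_i$ and $\sum_{i\ne\pi}\lambda_i'd_i$, where $|\lambda_i|\le hv_i$ and $|\lambda_i'|\le h'v_i$. Define

$$v_i'=\begin{cases}|\lambda_i-\lambda'_i|&\text{if }|\lambda_i|=hv_i,\\(h+h')v_i&\text{otherwise.}\end{cases}$$

Then $v_i'/v_i\in[h-h',h+h']$, so $v'$ is admissible by (9).

On $V_j$ we have $\varphi_j(d)=\sum_{i\ne\pi}(\lambda_i-\lambda_i')d_i\le p_{v'}(d)$. Equality holds exactly when every nonzero $d_i$, $i\ne\pi$, has $\lambda_i=hv_i\operatorname{sign}d_i$. This is also the condition for $\xi(d)=h\,p_v(d)$. The minimizers in question are therefore positive multiples of maximizers of $\xi$ on $K\cap V_j$.

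For such a maximizer $\hat d$, the vector $(\varphi_{j+i}(\hat d)/\omega)_{i=0}^k$ has norm at most $1+\eta$. Its inner product with the normalized coefficient vector of $\xi$ is at least $1-\eta$. It is thus within $3\sqrt\eta$ of that unit vector, which gives (11) for small $\eta$.

*5) Small spread: growth of the loads.* Let $J,\dots,J+T-1$ be round for $K$, with $T\ge\sqrt N/\log^{11}N$. Start, orthogonally to $g_\pi$, at a Euclidean unit vector $\mathbf b\in V_J$ with $\varphi_J(\mathbf b)\ge m^{-2}$. Let $e^j$ be the limit coefficient vector at the beginning of stage $j$, and put

$$y_j=\varphi_j(e^j),\qquad\Lambda_j=\sum_{i=0}^k\gamma^i|\varphi_{j+i}(e^j)|.$$

With the convention $\operatorname{sign}0=1$, use in stage $j$ the costs from part 4 for

$$\psi=-\frac{\operatorname{sign}y_j}{G}\sum_{i=1}^k\gamma^i\operatorname{sign}\big(\varphi_{j+i}(e^j)\big)\,\varphi_{j+i}.$$

By Lemma 2(a), along a subsequence $e^{j+1}=e^j-y_jd$ with $d$ as in (11). Hence

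$$\gamma\Lambda_{j+1}\ge\sum_{i=1}^k\gamma^i|\varphi_{j+i}(e^{j+1})|\ge\Lambda_j-|y_j|+|y_j|\,G\,\psi(d)\ge\Lambda_j .$$

Let $Y$ be the largest $|y_j|$ over these $T$ stages. For $j=J+T-1-k$, the second part of (11) gives

$$|\varphi_{j+i}(e^j)|\le|y_j|+\dots+|y_{j+i}|\le(k+1)Y\qquad(0\le i\le k).$$

Therefore $(k+1)^2Y\ge\Lambda_j\ge\gamma^{k+1-T}m^{-2}$. Lemma 2(b) gives $C_\alpha(D_\varepsilon,W_\varepsilon)\ge Y/(19m^{3/2})$ for small $\varepsilon$ in the subsequence. Since $\gamma$ and $k$ depend only on $\alpha$, the theorem follows. ■

## VI. Examples

### A. Two Atoms

Let $g_1,g_2$ make an angle $\vartheta$, and let $f=g_2-\cos\vartheta\,g_1$. Whatever the weights, the run alternates between the two atoms, and $\|r_n\|=\sin\vartheta\cos^n\vartheta$. Taking $\sin^2\vartheta=1/(n+1)$ gives $\|r_n\|\ge\|\mathbf b\|_1/(4\sqrt n)$. So the power of $n$ in Definition 1 cannot be raised.

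### B. A Known Number of Iterations

The constant of Theorem 4 is the price of using one prior for all $n$. If the budget is known to be $2n$ iterations, deleting atoms already gives a polynomial constant.

Let $U$ be the bound for equal weights in Theorem 2, and put $\delta^2=2m^2\log(mU)/(\alpha^2n)$. The estimate below is trivial if $\delta\ge1$, so assume $\delta<1$. Keep a subset $\Gamma'$ maximizing $\operatorname{vol}(\Gamma')/\delta^{|\Gamma'|}$, and let $P$ project onto its span. Adding, removing or exchanging one atom shows, respectively, that:

- $\|f-Pf\|\le\delta\|\mathbf b\|_1$;
- $\max_{i\in\Gamma'}|\langle r,g_i\rangle|\ge\delta\|Pr\|/m$ for all $r$;
- the coefficients of $Pf$ have $\ell_1$ norm at most $m\|\mathbf b\|_1$.

Run the algorithm on $\Gamma'$ with equal weights. After $n$ steps, $\|Pr\|\le mU\|\mathbf b\|_1/\sqrt n$. The next $n$ steps multiply this bound by $e^{-\alpha^2\delta^2n/(2m^2)}=1/(mU)$. Hence

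$$\|r_{2n}\|\le(\delta+n^{-1/2})\|\mathbf b\|_1=O\big(\alpha^{-1}m^{3/2}\sqrt{\log(2m/\alpha)}\big)\frac{\|\mathbf b\|_1}{\sqrt n}.$$

## VII. Conclusions

Weights can do more for Matching Pursuit than exclude wrong atoms. Among atoms that are all correct, a graded prior lowers the worst-case rate constant from $\exp(m^{1+o(1)})$ to at most $\exp(m^{1/2+o(1)})$. The grading reflects the geometry of the atoms, and has no relation to their likelihood. For $\alpha<1/2$ no fixed prior does essentially better.

The restriction on $\alpha$ enters only through the moves in part 2 of the proof of Theorem 4. We do not know whether the same lower bound holds for exact selection, or for weights that depend on the coefficients of the signal.

## Appendix

*Proof of Lemma 3:* Put $L=\log N$ and $\ell=\lfloor\sqrt N/50\rfloor$. Constants $C$ may depend on $k$, and $N$ is large. Let $g$ be a standard Gaussian vector, $\mathbb B$ the Euclidean unit ball, and $\omega(T)=\mathbb E\,h_T(g)$.

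We use the following standard facts [12], [13]. Here $T\subset\rho\mathbb B$ is symmetric, and $A$ is a standard Gaussian matrix with at most $3\ell$ rows.

- *Concentration:* $\mathbb P(|h_T(g)-\omega(T)|>s)\le2e^{-s^2/2\rho^2}$.
- *Chevet's inequality with concentration:* $\sup_{x\in T}\|Ax\|\le C(\omega(T)+\rho\sqrt\ell)+s$, except with probability $e^{-s^2/2\rho^2}$.
- *Sudakov's inequality:* $T$ contains an $s$-net of size at most $\exp(C\omega(T)^2/s^2)$.
- *Small balls:* in $\mathbb R^\nu$, $\mathbb P(\|y+g\|\le s)\le(s\sqrt{e/\nu})^\nu$ for every $y$.
- *Anderson's inequality:* translation does not increase the Gaussian measure of a symmetric convex set.

A few long directions can dominate the mean width, so we use a small-ball width instead, in the spirit of [14]. Define $\varpi(K)$ by

$$\mathbb P\big(h_K(g)\le\varpi(K)\big)=N^{-100}.$$

It is monotone in $K$. If $T$ is contained in an orthogonal projection of $K$, Anderson's inequality gives $\mathbb P(h_T(g)\le\varpi(K))\ge N^{-100}$. For such $T$, concentration then gives

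$$\omega(T)\le C\varpi(K)\quad\text{whenever }T\subset L^{-1/2}\varpi(K)\,\mathbb B.\tag{12}$$

Fix $K\in\mathcal K$ and put $K_j=K\cap V_j$. The sequence $\varpi(K_j)$ is nonincreasing, and lies between $N^{-100}e^{-2\sqrt N}$ and $2\sqrt Ne^{2\sqrt N}$. It can therefore halve at most $6\sqrt N$ times.

Cut the indices into $q=\lfloor N/4\ell\rfloor\ge12\sqrt N$ blocks of length $4\ell$. At least half of them are *steady*, meaning that $\varpi(K_j)$ drops by at most a factor two within the block. Split each block into four parts I–IV of length $\ell$.

*Claim.* Conditionally on all earlier blocks, the probability that a block is steady and has more than $CL^{10}$ non-round indices in part III is at most $N^{-20\ell}$.

Given the claim, the probability that this happens in at least $q/2$ blocks is at most $2^qN^{-10\ell q}\le N^{-2N}$. After a union bound over $\mathcal K$, every body has a block with at most $CL^{10}$ non-round indices in part III. That part contains $\sqrt N/L^{11}$ consecutive round indices.

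To prove the claim, let $\tilde K$ be the section at the first index of the block, scaled so that $\varpi(\tilde K)=1$. We discard a bounded number of events, each of probability at most $N^{-21\ell}$.

*1) Part I leaves few long directions.* Let $A$ consist of the rows of part I, and let $K'=\tilde K\cap\ker A$. Put $M=\lceil L\rceil$, $\rho_0=L/\sqrt\ell$ and $T=\tilde K\cap\rho_0\mathbb B$.

By (12), $\omega(T)\le C$, so $T$ has an $\ell^{-1/2}$-net of size $e^{C\ell}$. By Chevet's inequality we may assume that $\|Ax\|\le C\sqrt L$ on $2T\cap\ell^{-1/2}\mathbb B$.

Suppose that $K'$ contains $M$ orthogonal vectors of length $\rho_0$. Their nearest net points have images of norm at most $C\sqrt L$. Each of these points is at distance at least $\rho_0-\sqrt{M/\ell}\ge\rho_0/2$ from the span of the preceding ones. For a fixed tuple with this separation, successive small-ball estimates bound the probability of such images by $(C/\sqrt L)^{\ell M}$. There are at most $e^{C\ell M}$ tuples, so we may discard this event.

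We now use an argument of Mityagin and Henkin [15]. Choose $M$ points of $K'$ spanning maximal volume. Let $\delta$ be the least distance from one of them to the span $F$ of the others. By maximality, all of $K'$ is within $\delta$ of $F$. The symmetric convex hull of the $M$ points contains an $M$-dimensional ball of radius $\delta/M$, so $\delta<M\rho_0$.

With $P$ the projection onto $F$ and $Q=I-P$, we obtain

$$\dim F\le L,\qquad QK'\subset\frac{2L^2}{\sqrt\ell}\,\mathbb B,\qquad\omega(QK')\le C,$$

the last by (12). Condition on part I from now on.

*2) The long directions affect few indices.* Let $A'$ consist of the rows of parts II–IV. We may assume that

- $\|A'Qx\|\le L^3$ on $K'$, by Chevet's inequality;
- $\sum_i\|P\varphi_i\|^2\le N$ over these rows, by a chi-square tail bound;
- the rows of part II, restricted to $F$, have least singular value at least $N^{-50}$.

For the last point, apply the small-ball estimate to the distance of each column from the span of the other columns.

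For $j$ in parts III and IV, let $S_j=\sum_i(P\varphi_i)(P\varphi_i)^T$, summed over the rows of $A'$ before $j$. As an operator on $F$, it has eigenvalues in $[N^{-100},N]$. For $x\in K_j$, these rows satisfy $\varphi_i(Px)=-\varphi_i(Qx)$. Hence $\langle Px,S_jPx\rangle\le L^6$.

We use the determinant potential of least-squares theory [16]. The total increase of $\log\det S_j$ is at most $101L^2$. Apart from $CL^{10}$ indices, among which we count the last $k$ of the block,

$$\det S_{j+k+1}\le(1+L^{-8})\det S_j .$$

For a unit vector $u$, put $\xi_u=\sum_{i=0}^ku_i\varphi_{j+i}$. Then $S_j+(P\xi_u)(P\xi_u)^T\preceq S_{j+k+1}$, so $\langle P\xi_u,S_j^{-1}P\xi_u\rangle\le L^{-8}$. The Cauchy–Schwarz inequality gives

$$|\xi_u(Px)|\le1/L\quad\text{for all }x\in K_j\text{ and all unit }u.\tag{13}$$

*3) The other directions concentrate.* Put $\omega_j=\omega(QK_j)\le C$. Given the rows before $j$, each $\xi_u$ is standard Gaussian. Apply concentration with $s=1/L$ on a $1/L$-net of the unit sphere of $\mathbb R^{k+1}$, and extend to the sphere by sublinearity. Except with conditional probability $e^{-\ell/L^7}$,

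$$|h_{QK_j}(\xi_u)-\omega_j|\le C/L\quad\text{for all unit }u.\tag{14}$$

Within one residue class modulo $k+1$, these trials use successive disjoint sets of rows. The probability of $\lceil L^9\rceil$ failures in a class is thus at most $(2\ell)^{\lceil L^9\rceil}e^{-\ell L^2}$, and we discard these events. By (13) and (14), all but $CL^{10}$ indices of parts III and IV satisfy

$$|h_{K_j}(\xi_u)-\omega_j|\le C/L\quad\text{for all unit }u.\tag{15}$$

*4) The widths $\omega_j$ are not small.* The event $h_{K_j}(\varphi_j)<\varpi(K_j)$ has conditional probability $N^{-100}$. It occurs for at least half of part IV with probability at most $2^\ell N^{-50\ell}$, and we discard this event too.

If the block is steady, some index $j$ of part IV therefore satisfies both (15) and $h_{K_j}(\varphi_j)\ge1/2$. For that index $\omega_j\ge1/3$. Since $\omega_j$ is nonincreasing, $\omega_j\ge1/3$ throughout part III. For large $N$, every index of part III satisfying (15) is then round. This proves the claim. ■
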